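# Sharp Worst-Case Rates for a Subgradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines the worst-case order of convergence of Sreedharan's subgradient projection algorithm [12] when the smooth part of the objective is convex and has a Lipschitz gradient. The algorithm minimizes $F=f+v$ over a polytope, where $f$ is smooth and $v$ is convex and piecewise affine. The main result of [12], Theorem 5.23, states that the iterates converge to the minimizer if $f$ is strictly convex and of class $C^1$. It gives no rate.

Leaving the algorithm unchanged, we prove that if $\nabla f$ is Lipschitz, then

$$F(x_k)-\min F=\begin{cases}O(k^{-2/3})&\text{for convex } f,\\ O(k^{-4})&\text{for strongly convex } f,\end{cases}$$

and that neither exponent can be improved. These are the extreme cases of the order $k^{-2/(3-5\xi)}$, which holds under an error bound with exponent $\xi\in[0,1/2]$ (Theorem 5.10). Neither strict complementarity nor independence of the active constraints is assumed. For every such $\xi$ the order is attained in $\mathbb R^4$, by an objective that may depend on $k$ (Theorem 6.4). The order $k^{-4}$ is attained along an entire run by a single strongly convex function on $\mathbb R^3$ (Theorem 6.3), so linear convergence can fail. The loss comes from the rule that selects the tolerance. With another rule, and the same hypotheses, we obtain $O(1/k)$ and linear convergence, respectively (Theorem 7.2).

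The algorithm descends from Rosen's gradient projection method [11], whose global convergence was settled by Du and Zhang [5], and from Polak's use of nearly active constraints to prevent jamming [9]. It was carried over to nonlinear constraints in [13]. The closest work on rates that we know is that of Pironneau and Polak [8]. They showed, under convexity assumptions, that one of Zoutendijk's procedures is sublinear and that two modified procedures are linear. Recently Abbasov [1] studied a different nearest-point method for an unconstrained maximum of smooth strongly convex functions. He found the sharp order $1/k$ for constant steps, and linear convergence, under strict complementarity, for a variant that uses the optimal value. Proximal gradient methods have known rates under error bounds [3], which Theorem 7.2 matches in order, and their accelerated forms are faster [2]. All these methods solve other subproblems. We know of no earlier rate, upper or lower, for the algorithm of [12].

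The difficulty lies in steps that are cut short by a constraint or a kink. Estimating one step at a time gives only the orders $k^{-1/2}$ and $k^{-2}$. For Frank–Wolfe methods, Lacoste-Julien and Jaggi [7] count such steps combinatorially, while Rinaldi and Zeffiro [10] alter the method so that the gradient stays fixed along a chain of them. We too freeze the gradient, but only in the analysis. We also use the familiar observation that a strictly decreasing projected gradient cannot revisit an active set. This is not enough here, because the tolerance is reset at every iteration and the projected gradient may grow. Our main tool is a weighted sum of slacks that controls all such excursions (Lemma 5.7). Our examples borrow the pattern of alternation between two faces from Wolfe's example of jamming [14].

## 2. PROBLEM

As in [12], $xy$ is the Euclidean inner product and $|x|$ the Euclidean norm. We write $|\cdot|_1$ for the sum of the absolute values of the coordinates. Let

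$$X=\{x\in\mathbb R^d\mid a_ix\le b_i,\ 1\le i\le m\}$$

be nonempty and bounded, and let

$$v(x)=\max_{1\le j\le r}v_j(x),\qquad v_j(x)=g_jx+c_j .$$

Throughout, $f$ is convex on $X$ and of class $C^1$ near $X$, and $G$ is an upper bound for $|\nabla f|$ on $X$. The problem is

$$\text{(P)}\qquad\text{minimize } F(x)=f(x)+v(x)\ \text{ over } x\in X .$$

Let $X^*$ be its solution set, and put $\Delta(x)=F(x)-\min_XF$. Our rates use two further hypotheses. The first is that, for some $L\ge1$,

$$|\nabla f(x)-\nabla f(x')|\le L|x-x'|,\qquad x,x'\in X. \tag{2.1}$$

The second is that, for some $\kappa>0$ and $\xi\in[0,1/2]$,

$$\operatorname{dist}(x,X^*)\le\kappa\,\Delta(x)^\xi,\qquad x\in X\setminus X^*. \tag{2.2}$$

Since $X$ is bounded, (2.2) always holds with $\xi=0$. If $f$ is strongly convex, it holds with $\xi=1/2$. We put

$$\beta=1/(2-2\xi)\in[1/2,1].$$

## 3. NOTATION

It is convenient to place the constraints and the affine pieces in one list of length $n=m+r$. For $1\le i\le m$ and $1\le j\le r$ set

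$$p_i=a_i,\quad\theta_i=0,\quad\gamma_i(x)=b_i-a_ix;$$

$$p_{m+j}=g_j,\quad\theta_{m+j}=1,\quad\gamma_{m+j}(x)=v(x)-v_j(x).$$

The *slacks* $\gamma_q$ are nonnegative on $X$, and

$$\gamma_q(x')-\gamma_q(x)=\theta_q\,(v(x')-v(x))-p_q(x'-x). \tag{3.1}$$

Let $B=1+G+\max_q|p_q|$. Each slack is $2B$-Lipschitz, and $\Delta\le B\operatorname{diam}X$ on $X$. For $\lambda\in\mathbb R^n$ write

$$p(\lambda)=\sum\lambda_qp_q,\qquad\theta(\lambda)=\sum\lambda_q\theta_q,\qquad\gamma(\lambda;x)=\sum\lambda_q\gamma_q(x).$$

A set $Q\subset\{1,\dots,n\}$ is *admissible* if it contains an index greater than $m$. For $x\in X$ and $\varepsilon\ge0$, the set

$$Q_\varepsilon(x)=\{q\mid\gamma_q(x)\le\varepsilon\}$$

is admissible. For admissible $Q$ let

$$\Lambda(Q)=\{\lambda\ge0\mid\operatorname{supp}\lambda\subset Q,\ \theta(\lambda)=1\},\qquad M(Q)=p(\Lambda(Q)).$$

Thus $M(Q_\varepsilon(x))$ is the polyhedron called $K_\varepsilon(x)+C_\varepsilon(x)$ in [12].

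The letters $e,e'$ denote vectors of norm at most $G$. Let $s=s(e,Q)$ be the point of least norm in $e+M(Q)$. Then $|s|\le B$, and for all $y\in e+M(Q)$

$$s(y-s)\ge0,\qquad\text{equivalently}\qquad|y-s|^2\le|y|^2-|s|^2. \tag{3.2}$$

A *multiplier* for $(e,Q)$ is any $\lambda\in\Lambda(Q)$ with $s=e+p(\lambda)$. Finally, put

$$\rho_q(e,Q)=p_qs+\theta_q\,(e-s)s,\qquad\rho(\lambda;e,Q)=\sum\lambda_q\rho_q(e,Q).$$

Observe that

$$\rho(\lambda;e,Q)=(e+p(\lambda)-s)s\qquad\text{whenever }\theta(\lambda)=1. \tag{3.3}$$

## 4. ALGORITHM

In this notation the algorithm of [12] reads as follows. At the point $x_k$ we abbreviate $y_\varepsilon=s(\nabla f(x_k),Q_\varepsilon(x_k))$.

*Step 0.* Choose $x_0\in X$ and $\bar\varepsilon>0$, and let $k=0$.

*Step 1.* If $y_0=0$, stop.

*Step 2.* Let $\varepsilon_k$ be the first of the numbers $\varepsilon=\bar\varepsilon,\bar\varepsilon/2,\bar\varepsilon/4,\dots$ for which $|y_\varepsilon|^2>\varepsilon$. Let $s_k=y_{\varepsilon_k}$.

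*Step 3.* Let $\alpha_k$ minimize $F(x_k-\alpha s_k)$ among the $\alpha\ge0$ with $x_k-\alpha s_k\in X$.

*Step 4.* Put $x_{k+1}=x_k-\alpha_ks_k$, and return to Step 1 with $k+1$ in place of $k$.

Step 2 is finite because $y_\varepsilon=y_0\ne0$ for small $\varepsilon$. In [12] the line search is expressed by an orthogonality condition, which is shown there to yield the minimizer in Step 3. If there are several minimizers, we allow any of them.

We write $\Delta_k=\Delta(x_k)$; this sequence is nonincreasing. In Sections 5 and 7, $C$ and $c$ denote positive constants that depend only on the data defining $X$ and $v$, on $\bar\varepsilon$ and $G$, and on $L,\kappa,\xi$ when these are in use. They do not depend on $x_0$ or otherwise on $f$.

## 5. CONVERGENCE OF THE ALGORITHM

We first bound the error by the tolerance, then describe the steps that make little progress, and finally count those steps.

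**5.1. LEMMA.** *Let $P$ and $Q$ be admissible.*

(i) *$\rho_q(e,Q)\ge0$ for $q\in Q$, with equality on the support of any multiplier for $(e,Q)$.*

(ii) *$|\rho_q(e,P)-\rho_q(e,Q)|\le3B\,|s(e,P)-s(e,Q)|$ for all $q$.*

(iii) *$|s(e,Q)-s(e',Q)|\le|e-e'|$, and $|\rho_q(e,Q)-\rho_q(e',Q)|\le4B|e-e'|$ for all $q$.*

*Proof.* For the inequality in (i), apply (3.2) to $y=s+p_q$ if $q\le m$ and to $y=e+p_q$ if $q>m$. By (3.3) a multiplier satisfies $\rho(\lambda;e,Q)=0$, which gives the equality.

Since $s(e,Q)$ is $e$ minus the projection of $e$ on the convex set $-M(Q)$, it is nonexpansive in $e$. Moreover $\rho_q=(p_q+\theta_qe)s-\theta_q|s|^2$. When $(e,s)$ is replaced by $(e',s')$ with $|s'|\le B$, this expression changes by at most $3B|s-s'|+B|e-e'|$. This gives (ii) and (iii). ∎

We shall use Hoffman's theorem [6] in the following form. For every real matrix $W$ there is a constant $H(W)$ such that, whenever the system $Wz\le h$ is consistent, every $z'$ lies within distance $H(W)\,|(Wz'-h)_+|$ of a solution. It is essential that $H(W)$ does not depend on $h$.

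Let $Z(P)\subset\mathbb R^{d+1}$ be the convex cone generated by the vectors $(p_q,\theta_q)$, $q\in P$.

**5.2. LEMMA.** *There is a constant $H$, depending only on the $p_q$ and $\theta_q$, with the following properties.*

(i) *For admissible $Q$ and $\lambda'\in\Lambda(Q)$, there is a multiplier $\lambda$ for $(e,Q)$ with*

$$|\lambda-\lambda'|_1\le H\,|s(e,Q)-e-p(\lambda')|.$$

(ii) *For $\lambda\ge0$ and a nonempty family $\mathcal R$ of admissible sets, there is $\mu$ such that $0\le\mu\le\lambda$, $(p(\mu),\theta(\mu))\in Z(P)$ for all $P\in\mathcal R$, and*

$$|\lambda-\mu|_1\le H\max_{P\in\mathcal R}\operatorname{dist}\big((p(\lambda),\theta(\lambda)),Z(P)\big).$$

*Proof.* For (i), apply Hoffman's theorem to the consistent system $\lambda\in\Lambda(Q)$, $p(\lambda)=s(e,Q)-e$.

For (ii), fix for each cone $Z(P)$ a description by finitely many homogeneous inequalities with unit normals. A point violates each of them by at most its distance from $Z(P)$. The first two requirements on $\mu$ now form a linear system. It has the solution $0$, and $\lambda$ enters only in its right-hand side. Apply Hoffman's theorem at the point $\lambda$.

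Only finitely many matrices occur in the two parts, so one constant serves for all. ∎

**5.3. LEMMA.** *Let $x\in X$, $\lambda\ge0$, $\theta(\lambda)=1$ and $y=\nabla f(x)+p(\lambda)$. Then*

$$\Delta(x)\le|y|\operatorname{dist}(x,X^*)+\gamma(\lambda;x). \tag{5.3.1}$$

*If (2.2) holds, $|y|^2\le t$ and $\gamma(\lambda;x)\le t$, then $\Delta(x)\le Ct^\beta$.*

*Proof.* Let $z$ be the point of $X^*$ nearest to $x$. By (3.1) and $\gamma(\lambda;z)\ge0$,

$$v(z)-v(x)\ge p(\lambda)(z-x)-\gamma(\lambda;x).$$

Adding $f(z)-f(x)\ge\nabla f(x)(z-x)$ gives (5.3.1).

For the second assertion assume $\Delta=\Delta(x)>0$. Then $\Delta\le\kappa t^{1/2}\Delta^\xi+t$. Hence either $\Delta\le(4\kappa^2t)^\beta$ or $\Delta\le2t$. In the latter case $\Delta\le(2t)^\beta(B\operatorname{diam}X)^{1-\beta}$. ∎

In particular, the algorithm stops only at a solution of (P).

**5.4. COROLLARY.** *Under (2.2), $\Delta_k\le C\varepsilon_k^\beta$ whenever $\varepsilon_k$ is defined.*

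*Proof.* If $\varepsilon_k=\bar\varepsilon$, use the boundedness of $\Delta$. Otherwise the value $2\varepsilon_k$ was rejected in Step 2, so $|y_{2\varepsilon_k}|^2\le2\varepsilon_k$. Apply Lemma 5.2(i) to $Q=Q_{2\varepsilon_k}(x_k)$, taking for $\lambda'$ the coordinate vector of an index $q>m$ in $Q$. We obtain a multiplier with $|\lambda|_1\le1+2BH$. Thus $\gamma(\lambda;x_k)\le2(1+2BH)\varepsilon_k$, and Lemma 5.3 applies. ∎

Next we follow the slacks along a ray of search.

**5.5. LEMMA.** *Let $x\in X$, $\varepsilon>0$, $e=\nabla f(x)$ and $Q=Q_\varepsilon(x)$, and suppose $s=s(e,Q)\ne0$. Put*

$$x(\alpha)=x-\alpha s,\qquad\delta(\alpha)=v(x)-v(x(\alpha))-\alpha(s-e)s.$$

*Then for all $q$ and $\alpha$,*

$$\gamma_q(x(\alpha))=\gamma_q(x)+\alpha\rho_q(e,Q)-\theta_q\delta(\alpha). \tag{5.5.1}$$

*There is a least $\tau>0$ such that $\gamma_q(x(\tau))=0$ for some $q\notin Q$, and $\tau|s|\ge\varepsilon/(2B)$. For $0\le\alpha\le\tau$ we have $x(\alpha)\in X$, $\delta(\alpha)\ge0$ and*

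$$F(x)-F(x(\alpha))=\alpha|s|^2+\delta(\alpha)-\big[f(x(\alpha))-f(x)+\alpha\,es\big]. \tag{5.5.2}$$

*If (2.1) holds, then*

$$F(x)-F(x(\alpha))\ge\alpha|s|^2/2+\delta(\alpha),\qquad0\le\alpha\le\min\{\tau,1/L\}. \tag{5.5.3}$$

*Proof.* The identities (5.5.1) and (5.5.2) follow from (3.1) and the definitions. By (5.5.1) and Lemma 5.1(i), no constraint in $Q$ is violated for $\alpha\ge0$. Since $X$ is bounded, some constraint outside $Q$ eventually is. Hence $\tau$ exists, and $x(\alpha)\in X$ on $[0,\tau]$. Slacks outside $Q$ start above $\varepsilon$ and are $2B$-Lipschitz, which gives the bound on $\tau|s|$.

If $0\le\alpha<\tau$, take $q>m$ with $\gamma_q(x(\alpha))=0$. Then $q\in Q$, so $\delta(\alpha)=\gamma_q(x)+\alpha\rho_q(e,Q)\ge0$. By continuity $\delta(\tau)\ge0$ too. Under (2.1) the bracket in (5.5.2) is at most $L\alpha^2|s|^2/2$, and (5.5.3) follows. ∎

When (2.1) holds, we call iteration $k$ *short* if

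$$\Delta_k-\Delta_{k+1}<\varepsilon_k/(4L).$$

The next lemma shows that a short iteration ends exactly where a new index becomes active.

**5.6. LEMMA.** *Let iteration $k$ be short, and write $\rho_q=\rho_q(\nabla f(x_k),Q_{\varepsilon_k}(x_k))$. Then*

(i) *$\alpha_k|s_k|^2\le2(\Delta_k-\Delta_{k+1})$;*

(ii) *$\gamma_q(x_{k+1})\le\gamma_q(x_k)+\alpha_k\rho_q$ for every $q$;*

(iii) *there is an index $q$ with $\gamma_q(x_{k+1})=0$ and $\alpha_k\rho_q\le-\varepsilon_k/2$.*

*Proof.* Use Lemma 5.5 with $x=x_k$ and $\varepsilon=\varepsilon_k$. If $\tau\ge1/L$, then (5.5.3) gives a decrease of at least $|s|^2/(2L)>\varepsilon/(2L)$, which is excluded. So $\tau<1/L$, and

$$\tau|s|^2/2+\delta(\tau)\le\Delta_k-\Delta_{k+1}<\varepsilon/4. \tag{5.6.1}$$

Choose $q\notin Q$ with $\gamma_q(x(\tau))=0$. By (5.5.1) and (5.6.1),

$$\tau\rho_q=-\gamma_q(x)+\theta_q\delta(\tau)<-\varepsilon/2. \tag{5.6.2}$$

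All three assertions will follow from (5.5.1), (5.6.1) and (5.6.2) once we know that $\alpha_k=\tau$.

For $u>m$ we have $(e+p_u)s=\rho_u+|s|^2$. If $\alpha<\tau$, every piece $u$ active at $x(\alpha)$ lies in $Q$, and so has $\rho_u\ge0$. The right derivative of $F(x(\alpha))$ is therefore at most $-|s|^2+L\alpha|s|^2<0$. Hence $\alpha_k\ge\tau$.

If $\tau$ is the largest feasible step, we are done. Otherwise (5.6.2) forces $q>m$. By the monotonicity of $\nabla f$, the right derivative at $\tau$ is then at least

$$-(\nabla f(x(\tau))+p_q)s\ \ge\ -(e+p_q)s=-\rho_q-|s|^2>\frac{\varepsilon}{2\tau}-|s|^2>0,$$

where the last inequality comes from (5.6.1). Convexity gives $\alpha_k=\tau$. ∎

We now construct the weights on which the counting rests. Their bound is uniform in $e$, however degenerate the nearest-point problems may be.

**5.7. LEMMA.** *There is a constant $\Gamma$, depending only on $n$, $B$ and $H$, with the following property. Fix $e$ and an admissible $Q$, and write $s_P=s(e,P)$. For admissible $P$ with $|s_P|\ge|s_Q|$ put*

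$$D(P)=\big(|s_P-s_Q|^2+|s_P|^2-|s_Q|^2\big)^{1/2}.$$

*Then there is $\nu\ge0$, supported in $Q$, such that $|\nu|_1\le\Gamma$ and*

$$\rho(\nu;e,P)\le-D(P)\qquad\text{for all these }P. \tag{5.7.1}$$

*Proof.* Let $\lambda$ be a multiplier for $(e,Q)$. We shall find $\nu$ with support in $\operatorname{supp}\lambda$. For the sets $P$ in question, (3.3) gives

$$\rho(\lambda;e,P)=(s_Q-s_P)s_P=-D(P)^2/2. \tag{5.7.2}$$

Since $|s_P-s_Q|\le D(P)$, Lemma 5.1(i) and (ii) give

$$|\rho_q(e,P)|\le3B\,D(P),\qquad q\in\operatorname{supp}\lambda. \tag{5.7.3}$$

Thus (5.7.1) will hold automatically when $D(P)=0$. List the other sets as $P_1,\dots,P_t$, where $t\le2^n$, so that the numbers $D_i=D(P_i)$ are nondecreasing.

The point $(s_P-e,1)$ belongs to $Z(P)$. Hence $(p(\lambda),\theta(\lambda))=(s_Q-e,1)$ is within $D(P)$ of $Z(P)$. Apply Lemma 5.2(ii) to the family $\{P_1,\dots,P_i\}$, obtaining $\mu^i$. For $j\le i$ we have $\rho(\mu^i;e,P_j)\ge0$. Indeed, this number is the value at $(p(\mu^i),\theta(\mu^i))$ of a linear functional that is nonnegative on the generators of $Z(P_j)$, by Lemma 5.1(i). In view of (5.7.2), the vector $\omega^i=2(\lambda-\mu^i)/D_i$ satisfies

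$$\omega^i\ge0,\qquad|\omega^i|_1\le2H,\qquad\rho(\omega^i;e,P_j)\le-D_j^2/D_i\quad(j\le i). \tag{5.7.4}$$

Its support lies in $\operatorname{supp}\lambda$. Define

$$\nu^0=0,\qquad\nu^i=\nu^{i-1}+(1+3B|\nu^{i-1}|_1)\,\omega^i.$$

We claim that $\rho(\nu^i;e,P_j)\le-D_j$ for $j\le i$. For $j<i$ this follows by induction, since the added term makes a nonpositive contribution. For $j=i$, (5.7.3) and (5.7.4) give

$$\rho(\nu^i;e,P_i)\le3B|\nu^{i-1}|_1D_i-(1+3B|\nu^{i-1}|_1)D_i=-D_i .$$

Finally, $1+3B|\nu^i|_1\le(1+6BH)(1+3B|\nu^{i-1}|_1)$. So we may take $\nu=\nu^t$ and $\Gamma=(1+6BH)^{2^n}$. ∎

The following lemma says that short iterations cannot return often to a given tolerance unless the gradient changes. It places no restriction on the other tolerances that occur.

**5.8. LEMMA.** *Let the iterations $l$, $k\le l<k'$, be short. Let $T$ be the sum of their step sizes $\alpha_l$, and let $\eta$ be the diameter of the set of their gradients $\nabla f(x_l)$. Suppose that $E>0$ satisfies*

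$$\eta\le\sqrt E/2,\qquad\eta T\le E/(16B). \tag{5.8.1}$$

*Then at most $K=2^n(36B\Gamma+1)$ of these iterations have $\varepsilon_l=E$.*

*Proof.* After discarding initial iterations we may assume that $\varepsilon_k=E$. Put $e=\nabla f(x_k)$ and

$$P_l=Q_{\varepsilon_l}(x_l),\qquad S_l=Q_{2E}(x_l),\qquad\sigma_l=|s(e,S_l)|.$$

Call $h\in[k,k')$ a *record* if $\sigma_h<\sigma_l$ whenever $k\le l<h$; in particular $k$ is a record. Distinct records have distinct sets $S_h$. They therefore divide the iterations into at most $2^n$ stretches, each beginning with a record and containing no other. Fix the stretch that begins at $h$. For every $l$ in it, $\sigma_l\ge\sigma_h$. Also $\sigma_h\le\sigma_k$.

We first show that

$$|s(e,P_l)|\ge\sigma_h\qquad\text{throughout the stretch.} \tag{5.8.2}$$

If $\varepsilon_l\le2E$, then $P_l\subset S_l$ and $|s(e,P_l)|\ge\sigma_l\ge\sigma_h$. Otherwise $\varepsilon_l\ge4E$. In that case $E<\bar\varepsilon$, so $2E$ was rejected at $x_k$ and $\sigma_k\le\sqrt{2E}$. By Lemma 5.1(iii),

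$$|s(e,P_l)|\ge|s_l|-\eta\ge\tfrac32\sqrt E\ge\sigma_k\ge\sigma_h .$$

Now take $\nu$ from Lemma 5.7 for $e$ and $Q=S_h$. By (5.8.2), the numbers $D_l=D(P_l)$ are defined. Lemmas 5.6(ii) and 5.1(iii), with (5.7.1), give

$$\gamma(\nu;x_{l+1})-\gamma(\nu;x_l)\le-\alpha_lD_l+4B\Gamma\eta\,\alpha_l .$$

The function $\gamma(\nu;\cdot)$ is nonnegative on $X$ and is at most $2\Gamma E$ at $x_h$. Summing over the stretch and using (5.8.1), we obtain

$$\sum_l\alpha_lD_l\le3\Gamma E. \tag{5.8.3}$$

Suppose that $\varepsilon_l=E$ and that both $l$ and $l+1$ belong to the stretch. Let $\lambda$ be a multiplier for $(e,P_l)$. For $q\in\operatorname{supp}\lambda$ we have $\rho_q(e,P_l)=0$, so Lemmas 5.6(ii) and 5.1(iii) give

$$\gamma_q(x_{l+1})\le E+4B\eta\alpha_l\le2E.$$

Therefore $s(e,P_l)\in e+M(S_{l+1})$, and (3.2) yields

$$|s(e,P_l)-s(e,S_{l+1})|^2\le|s(e,P_l)|^2-\sigma_{l+1}^2\le|s(e,P_l)|^2-\sigma_h^2\le D_l^2 .$$

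The index $q$ supplied by Lemma 5.6(iii) belongs to $S_{l+1}$. Using all three parts of Lemma 5.1, we find

$$\begin{aligned}0\le\alpha_l\rho_q(e,S_{l+1})&\le\alpha_l\rho_q(\nabla f(x_l),P_l)+4B\eta\alpha_l+3B\alpha_lD_l\\&\le-E/2+E/4+3B\alpha_lD_l .\end{aligned}$$

Thus $\alpha_lD_l\ge E/(12B)$. By (5.8.3) there are at most $36B\Gamma$ such $l$. Allowing for the last iteration of each stretch gives the bound $K$. ∎

**5.9. LEMMA.** *Assume (2.1) and (2.2). If $\varepsilon_k=\varepsilon$ and $\varepsilon_l\ge\varepsilon$ for $k\le l<k'$, then*

$$k'-k\le C\varepsilon^{\beta-5/4}.$$

*Proof.* Write $\varepsilon=2^{-j}\bar\varepsilon$. The tolerances that occur are among the numbers $E=2^i\varepsilon$, $0\le i\le j$. Fix one, and put

$$w_E=\min\left\{\frac{\varepsilon}{4L},\ \frac{\varepsilon^{3/4}E^{1/2}}{8\sqrt{LB}}\right\}.$$

Consider consecutive iterations in $[k,k')$ over which $F$ decreases by a total of $w<w_E$. They are all short. By Lemma 5.6(i) and $|s_l|^2>\varepsilon$, their quantities $T$ and $\eta$ satisfy

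$$T\le2w/\varepsilon,\qquad\eta\le L\sum\alpha_l|s_l|\le2Lw/\sqrt\varepsilon .$$

The choice of $w_E$ now gives (5.8.1). So at most $K$ of these iterations have tolerance $E$.

Divide $[k,k')$ into consecutive groups, closing a group as soon as its total decrease reaches $w_E$. There are at most $1+\Delta_k/w_E$ groups. The preceding paragraph applies to each group with its last iteration removed. Hence $E$ occurs at most $(K+1)(1+\Delta_k/w_E)$ times. Summing over $E$,

$$k'-k\le(K+1)\left[(j+1)\Big(1+\frac{4L\Delta_k}{\varepsilon}\Big)+\frac{8\sqrt{LB}\,\Delta_k}{\varepsilon^{5/4}}\sum_{i\ge0}2^{-i/2}\right].$$

It remains to use $\Delta_k\le C\varepsilon^\beta$ from Corollary 5.4, together with $j+1\le C\varepsilon^{-1/4}$ and $1\le C\varepsilon^{\beta-1}$. ∎

We can now prove the main result. Part (i) is routine and contains Theorem 5.23 of [12]; the substance is in part (ii).

**5.10. THEOREM.** *Let $f$ be convex and of class $C^1$, as in Section 2.*

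(i) *The algorithm either stops at a solution of (P) or produces a sequence with $\Delta_k\to0$ and $\operatorname{dist}(x_k,X^*)\to0$.*

(ii) *If (2.1) and (2.2) hold, then every iterate $x_k$ with $k\ge1$ satisfies*

$$F(x_k)-\min_XF\le C\,k^{-2/(3-5\xi)}.$$

*In particular, under (2.1) alone the error is $O(k^{-2/3})$. If in addition $f$ is strongly convex, the error is $O(k^{-4})$ and the distance to the minimizer is $O(k^{-2})$.*

*Proof.* (i) Suppose that the sequence is infinite and that $\varepsilon_k\ge\varepsilon>0$ for all $k$. Choose $0<h\le\varepsilon/(2B)$ so that $\nabla f$ varies by at most $\sqrt\varepsilon/2$ between points of $X$ at distance at most $h$. Taking $\alpha=h/|s_k|\le\tau$ in (5.5.2) gives $\Delta_k-\Delta_{k+1}\ge h\sqrt\varepsilon/2$ for every $k$, which is impossible. Hence $\inf\varepsilon_k=0$. Corollary 5.4 with $\xi=0$ and the monotonicity of $(\Delta_k)$ give $\Delta_k\to0$. The assertion on distances follows by compactness.

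(ii) Let $\varepsilon=\min_{l<k}\varepsilon_l$. Divide the iterations $0,\dots,k-1$ into runs on which $\min\{\varepsilon_0,\dots,\varepsilon_l\}$ is constant. Each run begins at an iteration where this minimum is attained, so Lemma 5.9 applies to it. As $\beta\le1$,

$$k\le C\sum_{i\ge0}(2^i\varepsilon)^{\beta-5/4}\le C\varepsilon^{\beta-5/4}.$$

On the other hand $\Delta_k\le C\varepsilon^\beta$, by Corollary 5.4 and monotonicity. Eliminating $\varepsilon$ gives the result, because

$$\frac{\beta}{5/4-\beta}=\frac{2}{3-5\xi}.\qquad∎$$

Our constant $C$ grows very rapidly with $n$, and we claim sharpness only for the exponent. In (i) the iterates themselves need not converge when $X^*$ has more than one point. Bolte and Pauwels [4] showed that this can already happen for steepest descent with exact line search.

## 6. SHARPNESS OF THE RATES

In this section $v=0$, with a single affine piece, and $X$ is a box described by its coordinate inequalities. The examples work for every $\bar\varepsilon$. We prescribe a path and then fit a function to it by the usual device of disjoint bumps.

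Fix a $C^\infty$ function $\chi$ on $\mathbb R^3$ that equals $1$ near $0$ and has compact support in the open unit ball. Fix $\beta_0\in(0,1]$ such that the Hessian of $u\mapsto(zu)\chi(u)$ has operator norm at most $1/2$ everywhere whenever $|z|\le\beta_0$.

**6.1. LEMMA.** *Consider disjoint open balls in $\mathbb R^3$, none containing $0$, with centers $u_k$ and radii $r_k$. Suppose that they are finite in number or that $r_k\to0$. Let $|e_k-u_k|\le\beta_0r_k$, and put*

$$\varphi(u)=\frac{|u|^2}{2}+\sum_k\varphi_k(u),\qquad\varphi_k(u)=\big((e_k-u_k)(u-u_k)\big)\,\chi\Big(\frac{u-u_k}{r_k}\Big).$$

*Then $\varphi$ is strongly convex with modulus $1/2$, $\nabla\varphi$ is $3/2$-Lipschitz, and*

$$\nabla\varphi(u_k)=e_k,\qquad\varphi(0)=0,\qquad\varphi(u)\ge|u|^2/4 .$$

*Proof.* By scaling, each $\varphi_k$ has Hessian of norm at most $1/2$. The supports are disjoint, so the same is true of every partial sum. Also $|\nabla\varphi_k|\le r_k$ and $|\varphi_k|\le r_k^2$. Hence the series and its gradient converge uniformly, and the gradient of its sum is $1/2$-Lipschitz. This proves the first two assertions. The formula gives $\nabla\varphi(u_k)=e_k$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. The last inequality follows from strong convexity. ∎

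**6.2. LEMMA.** *Let $x$ be an iterate with $e=\nabla f(x)\ne0$. Suppose that exactly one constraint is active at $x$, that all other constraints have slack at least $|e|^2$, and that $x'=x-\alpha e\in X$ for some $\alpha>0$. Then $x'$ is the next iterate in each of the following cases:*

(i) *a constraint inactive at $x$ is active at $x'$, and $\nabla f(x')e>0$;*

(ii) *$\nabla f(x')e=0$, and $f$ is strictly convex along the line through $x$ and $x'$.*

*Proof.* The normal $a_i$ of the active constraint satisfies $a_ie\ge0$, because $x'\in X$. Hence $y_0=e\neq0$. An accepted tolerance satisfies $\varepsilon<|y_\varepsilon|^2\le|e|^2$. So $Q_\varepsilon(x)=Q_0(x)$, and the algorithm searches along $-e$. In case (i), $f$ decreases strictly up to $x'$, where the ray leaves $X$. In case (ii), $x'$ is the only minimizer on the ray. ∎

**6.3. THEOREM.** *Let $X=[-1,1]\times[0,1]^2$, $v=0$ and $\omega\ge2$. There are a function $f$, strongly convex with modulus $1/2$ and with $3/2$-Lipschitz gradient, a point $x_0\in X$ and a constant $c>0$ such that the algorithm does not stop and*

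$$\Delta_k\ge c\,(k+2)^{-2\omega}\qquad\text{for all }k\ge0 .$$

*For $\omega=2$ this is the order $k^{-4}$ of Theorem 5.10. For $\omega>2$, $f$ is of class $C^2$ and its Hessian is Hölder continuous with exponent $(\omega-2)/(\omega+1)$.*

*Proof.* Write $j=k+2$, and put

$$t_k=(\beta_0/8)\,j^{-\omega},\qquad u_k=\begin{cases}(t_k,\,2t_k^2,\,0),&k\text{ even},\\(t_k,\,0,\,2t_k^2),&k\text{ odd}.\end{cases}$$

Let $\alpha_k=1-t_{k+1}/t_k$. Since $j\ge2$, we have $\alpha_k\ge1-j^2/(j+1)^2\ge1/j$. Define

$$e_k=(u_k-u_{k+1})/\alpha_k,\qquad r_k=(t_k-t_{k+1})/2\ge t_k/(2j).$$

Then $e_k=(t_k,\hat e_k)$ with $\hat e_k\in\mathbb R^2$ and

$$|\hat e_k|\le3jt_k^2<t_k. \tag{6.3.1}$$

Consequently $|e_k-u_k|\le4jt_k^2$, and

$$|e_k-u_k|/r_k\le8j^2t_k=\beta_0\,j^{2-\omega}\le\beta_0. \tag{6.3.2}$$

The $r_k$ decrease to $0$, so the intervals $(t_k-r_k,t_k+r_k)$ are disjoint. None contains $0$. Thus Lemma 6.1 applies, and we take $f=\varphi$ and $x_0=u_0$.

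At $u_k$ exactly one constraint is active, and the others have slack at least $2t_k^2\ge|e_k|^2$. A different constraint is active at $u_{k+1}=u_k-\alpha_ke_k$. By (6.3.1),

$$e_ke_{k+1}\ge t_kt_{k+1}-|\hat e_k|\,|\hat e_{k+1}|>0 .$$

Lemma 6.2(i) shows that $x_k=u_k$ for all $k$. Hence $\Delta_k\ge t_k^2/4$.

Finally let $\omega>2$ and $\zeta=(\omega-2)/(\omega+1)$. Since $r_k\ge(\beta_0/16)j^{-\omega-1}$, the ratio in (6.3.2) is $O(r_k^\zeta)$. By scaling, $\nabla^2\varphi_k$ has size $O(r_k^\zeta)$ and Lipschitz constant $O(r_k^{\zeta-1})$. So these Hessians are $\zeta$-Hölder with a common constant, and their series converges uniformly because their supports are disjoint. Any two points meet at most two of the supports, so the sum is $\zeta$-Hölder. ∎

Thus no Hölder exponent below $1$ for the Hessian ensures linear convergence. We do not know whether a Lipschitz Hessian and strong convexity suffice.

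For $\xi<1/2$ another idea is needed. The zigzag above reduces the gradient as it proceeds. We add a fourth variable, so that an occasional long step restores the gradient and the zigzag can be repeated.

**6.4. THEOREM.** *Let $X=[0,17]\times[-1,1]\times[0,1]^2$, $v=0$ and $0\le\xi\le1/2$. There are positive constants $G,L,\kappa,c$, depending only on $\xi$, with the following property. For every $k\ge1$ there are a point $x_0\in X$ and a convex $C^1$ function $f$, satisfying $|\nabla f|\le G$ on $X$, (2.1) and (2.2), for which*

$$\Delta_k\ge c\,k^{-2/(3-5\xi)}.$$

*Proof.* Let $J\ge2$ be an even integer, to be chosen at the end. Put

$$\sigma=\frac{\beta_0}{32J^2},\qquad h=\frac{3\sigma}{2J},\qquad w_j=2\sigma-jh\quad(0\le j\le J),$$

so that $w_J=\sigma/2$. Let $u_j=(w_j,6\sigma^2,0)$ for even $j$ and $u_j=(w_j,0,6\sigma^2)$ for odd $j$. Prescribe the gradients

$$e_j=(w_j/h)(u_j-u_{j+1})\quad(j<J),\qquad e_J=(\sigma/2,0,0).$$

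Then $e_j=(w_j,\hat e_j)$, where

$$|\hat e_j|\le12J\sigma^2\le\sigma/4,\qquad|e_j-u_j|\le15J\sigma^2\le24J\sigma^2=\beta_0h/2. \tag{6.4.1}$$

Let $u_j^-$ and $e_j^-$ be obtained by changing the sign of the first coordinate. The open balls of radius $h/2$ about all the $u_j$ and $u_j^-$ are disjoint and miss $0$. Lemma 6.1 gives $\varphi$ with $\nabla\varphi(u_j)=e_j$ and $\nabla\varphi(u_j^-)=e_j^-$.

Set $t_0=16\sigma^{\xi/(1-\xi)}$, so that $16\sigma\le t_0\le16$. Define

$$f(t,u)=\psi(t)+\varphi(u),\qquad\psi(t)=\sigma t+(t-t_0)_+^{1/\xi},$$

where the last term is omitted if $\xi=0$. This function is convex, and its only minimizer on $X$ is the origin, where it vanishes. Since $1/\xi\ge2$, the constants $G$ and $L$ can be chosen independently of $J$.

The same is true of $\kappa$. This is clear if $\xi=0$, so let $\xi>0$. For $t\ge2t_0$ we have $\psi(t)\ge(t/2)^{1/\xi}$. For $0\le t\le2t_0$ we have $t^{1/\xi}\le32^{(1-\xi)/\xi}\sigma t$. Moreover $\varphi(u)\ge|u|^2/4$, and $u$ is bounded on $X$. So $f(x)$ is at least a fixed multiple of $|x|^{1/\xi}$ on $X$, which is (2.2).

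Suppose that the algorithm is at $(t,u_0)$ with $t_0/2+8\sigma\le t\le t_0$. We claim that after $J+1$ iterations it is at $(t',u_0^-)$ with $t-8\sigma\le t'<t$.

At any point $(\tilde t,u_j)$ with $t_0/2\le\tilde t\le t_0$, the gradient is $(\sigma,e_j)$. By (6.4.1) its squared norm is at most $6\sigma^2$. Exactly one constraint is active there, and the others have slack at least $6\sigma^2$. For $j<J$,

$$(\sigma,e_j)(\sigma,e_{j+1})\ge\sigma^2-\sigma^2/16>0.$$

So Lemma 6.2(i) applies with $\alpha=h/w_j\le3/J$. The first $J$ iterations therefore lead through $u_1,\dots,u_J$ and reduce $t$ by at most $3\sigma$.

From $u_J$, the step size $\alpha=5$ reduces $t$ by $5\sigma$ and leads to

$$u_J-5e_J=(-2\sigma,6\sigma^2,0)=u_0^-.$$

Here $(\sigma,e_0^-)(\sigma,e_J)=\sigma^2-\sigma^2=0$. Since $u$ varies along this ray, $f$ is strictly convex on it. Lemma 6.2(ii) now proves the claim. The same argument leads from $u_0^-$ back to $u_0$.

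Start at $x_0=(t_0,u_0)$. The claim can be applied $\lfloor t_0/(16\sigma)\rfloor\ge t_0/(32\sigma)$ times, and $t\ge t_0/2$ throughout. As $1/\sigma\ge J^2$, the number of iterations involved is at least

$$\frac{Jt_0}{32\sigma}=\frac J2\,\sigma^{-(1-2\xi)/(1-\xi)}\ge\frac12J^{(3-5\xi)/(1-\xi)}.$$

At all the resulting iterates

$$\Delta\ge\sigma t_0/2=8\,(\beta_0/32)^{1/(1-\xi)}J^{-2/(1-\xi)}.$$

To finish, let $J$ be the least even integer not smaller than $(2k)^{(1-\xi)/(3-5\xi)}$; it is at most three times that number. ∎

## 7. A MODIFIED ALGORITHM

In the examples, Step 2 overlooks a constraint whose slack is of the order of $|s_k|^2$. This suggests replacing it by the following rule and keeping the other steps.

*Step 2′.* Among the numbers $\varepsilon=\bar\varepsilon,\bar\varepsilon/2,\bar\varepsilon/4,\dots$, let $\varepsilon_k$ maximize

$$|y_\varepsilon|\min\{|y_\varepsilon|,\varepsilon\}.$$

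Call the maximum $\pi_k$, and let $s_k=y_{\varepsilon_k}$.

Once $\varepsilon$ is below every positive slack, $y_\varepsilon=y_0\ne0$ and further halving gains nothing. So the maximum exists and is positive. The sets $Q_\varepsilon(x_k)$ are nested, so either rule needs at most $n$ distinct nearest-point problems per iteration. The new rule uses none of $L$, $\kappa$, $\xi$ or $\min F$.

**7.1. LEMMA.** *Under (2.2), the modified algorithm satisfies $\Delta_k\le C\pi_k^\beta$.*

*Proof.* Let $0=\ell_0<\dots<\ell_t$ be the distinct values of the slacks at $x_k$. Put $\ell_{t+1}=\infty$ and $y^i=y_{\ell_i}$. The largest trial value $\varepsilon<\ell_{i+1}$ satisfies $\varepsilon\ge\min\{\ell_{i+1}/2,\bar\varepsilon\}$ and $|y_\varepsilon|\ge|y^i|$. Since $|y^i|\le B$, it follows that

$$|y^i|\min\{|y^i|,\ell_{i+1}\}\le C\pi_k,\qquad0\le i\le t.$$

Let $i$ be the first index with $|y^i|\le\ell_{i+1}$. Then

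$$|y^i|^2\le C\pi_k,\qquad|y^j|\,\ell_{j+1}\le C\pi_k\quad(j<i). \tag{7.1.1}$$

Start with any multiplier $\lambda^0$ for $y^0$, and note that $\gamma(\lambda^0;x_k)=0$. By Lemma 5.2(i) we can choose multipliers $\lambda^j\in\Lambda(Q_{\ell_j}(x_k))$ for $y^j$, one after another, with

$$|\lambda^{j+1}-\lambda^j|_1\le H|y^{j+1}-y^j|\le2H|y^j|.$$

The difference $\lambda^{j+1}-\lambda^j$ is supported on indices with slack at most $\ell_{j+1}$. Hence, by (7.1.1),

$$\gamma(\lambda^i;x_k)\le2H\sum_{j<i}|y^j|\,\ell_{j+1}\le C\pi_k .$$

Now apply Lemma 5.3 to $\lambda^i$. ∎

**7.2. THEOREM.** *Let $f$ be convex and satisfy (2.1) and (2.2), and let Step 2′ replace Step 2. If $\xi<1/2$, then every iterate $x_k$ with $k\ge1$ satisfies*

$$\Delta_k\le C\,k^{-1/(1-2\xi)}.$$

*If $\xi=1/2$, then $\Delta_{k+1}\le(1-c)\Delta_k$ at every iteration.*

*Proof.* Take $\alpha=\min\{\tau,1/L\}$ in (5.5.3) and use Lemma 7.1. This gives

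$$\Delta_k-\Delta_{k+1}\ge\min\left\{\frac{\varepsilon_k|s_k|}{4B},\frac{|s_k|^2}{2L}\right\}\ge c\,\pi_k\ge c\,\Delta_k^{2-2\xi},$$

which settles the case $\xi=1/2$. Otherwise put $\zeta=1-2\xi>0$. As long as $\Delta_{k+1}>0$, the convexity of $t\mapsto t^{-\zeta}$ gives

$$\Delta_{k+1}^{-\zeta}-\Delta_k^{-\zeta}\ge\zeta\,\Delta_k^{-\zeta-1}(\Delta_k-\Delta_{k+1})\ge c\,\zeta .$$

Summing these inequalities completes the proof. ∎
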